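# Training $\ell_p$-Robust Stump Ensembles Is EXPTIME-Complete for $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2020) showed that verifying the $\ell_p$ robustness of a decision stump ensemble is NP-hard, and used an approximate verifier to train certifiably robust ensembles. We ask how far such training can be improved. The task is to decide whether some stump ensemble, of unrestricted size, has zero robust training error at a given radius, up to a relative tolerance $\gamma$ in the radius. All numbers are written in binary. For every fixed rational $p\in(1,\infty)$, we prove that this problem is EXPTIME-complete, already with three features. Hence it has no polynomial-time algorithm, with no complexity assumption needed. For $p=1$ it is PSPACE-hard with three features, while for $p=0$ and $p=\infty$ it is polynomial. For rational $p\ge1$ it lies in coNP with two features, and in any dimension it can be solved in time polynomial in the input length and $1/\gamma$. For rational $p\in(1,\infty)$, a power of $1/\gamma$ is necessary under the Exponential Time Hypothesis.

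## 1 Introduction

Small input perturbations can change the predictions of tree ensembles (Kantchelian et al., 2016), which has motivated training methods with robustness certificates. Ensembles of decision stumps are the simplest case. Andriushchenko and Hein (2019) boost stumps against the exact $\ell_\infty$ robust loss. Wang et al. (2020) treat general $\ell_p$ norms, where all features draw on one perturbation budget. They prove that verification is NP-hard for $p\in(0,\infty)$, give a dynamic program that verifies up to a chosen precision, and use it to add stumps greedily.

This leaves open the cost of optimal training. The robust loss is convex in the ensemble, and the knapsack obstacle to verification needs many features. With three features and $p=2$, for example, an ensemble of $T$ stumps is verified exactly by inspecting $O(T^3)$ boxes. One might therefore expect optimal training to be tractable in low dimension. We prove that it is not.

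Our contributions are as follows. Throughout, $p$ is fixed, the number of stumps is unrestricted, $n$ is the bit length of the input, and $\gamma$ is the relative tolerance in the radius.

- For rational $p\in(1,\infty)$, deciding whether zero robust error is achievable is EXPTIME-complete with three features. For some $\alpha>0$, deterministic time $n^{O(1)}2^{\alpha\sqrt{\log(1/\gamma)}}$ is unconditionally impossible, and time $n^{O(1)}\gamma^{-\alpha}$ is impossible under the Exponential Time Hypothesis (ETH). The answer is a single bit, so these bounds do not come from the cost of writing down a large model.
- For $p=1$, the problem is PSPACE-hard with three features.
- Simple algorithms show that the restrictions are needed. For rational $p\ge1$, time $\mathrm{poly}(n,1/\gamma)$ suffices, and the two-feature problem is in coNP. For $p\in\{0,\infty\}$, the exact problem is polynomial.

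**Table 1.** Complexity for stump ensembles, with $p$ rational or infinite. The first row is due to Andriushchenko and Hein (2019) and Wang et al. (2020).

| | $p=0,\infty$ | $p=1$ | $1<p<\infty$ |
|---|---|---|---|
| Verification, $d$ unbounded | Polynomial | NP-hard | NP-hard |
| Training, $1/\gamma\le n^{O(1)}$ | Polynomial | Polynomial | Polynomial |
| Training, $d=2$ | Polynomial | In coNP | In coNP |
| Training, $d\ge3$ | Polynomial | **PSPACE-hard**, in EXPTIME | **EXPTIME-complete** |

Section 2 defines the problem and reviews earlier work. Section 3 gives the algorithms, and Section 4 proves the lower bounds.

## 2 Background and Related Work

**Background.** A stump ensemble on $\mathbb R^d$ is a function $F(x)=\sum_jF_j(x_j)$, where each $F_j$ is a right-continuous step function with finitely many steps. It *fits* a training set $\mathbb S\subset\mathbb Q^d\times\{\pm1\}$ *at radius* $\epsilon$ if $yF(x')>0$ whenever $(x,y)\in\mathbb S$ and $\|x'-x\|_p\le\epsilon$.

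**Definition 1 (Robust Training Problem).** An instance of $\mathrm{Train}_p$ consists of $\mathbb S$ and rationals $\epsilon>0$ and $\gamma\in(0,1]$, all in binary. It is a *yes* instance if some stump ensemble fits $\mathbb S$ at radius $(1+\gamma)\epsilon$. It is a *no* instance if none fits $\mathbb S$ at radius $\epsilon$. On other instances either answer is accepted.

Our reductions produce only yes and no instances, so the hardness results also hold for the exact problem. They apply as well to the robust exponential loss used by Wang et al. (2020). Indeed,

$$\inf_F\sum_{(x,y)\in\mathbb S}\ \max_{\|x'-x\|_p\le\epsilon}e^{-yF(x')}$$

is $0$ on yes instances, by scaling $F$, and is at least $1$ on no instances.

**Verification and certified defense.** Chen et al. (2019) give incomplete $\ell_\infty$ verifiers for tree ensembles. Horváth et al. (2022) obtain $\ell_p$ certificates for smoothed stump ensembles, and Calzavara et al. (2024) restrict thresholds to make boosted ensembles easier to verify. We know of no earlier lower bound for $\mathrm{Train}_p$.

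**Hardness of robust training.** The closest result we know is by Marro and Lombardi (2023), who show that finding robust parameters for a given ReLU network, subject to a validity constraint, is $\Sigma_2^p$-complete. Robust learning is also hard for degree-two polynomial classifiers (Awasthi et al., 2019), in the statistical query model (Bubeck et al., 2018), and under cryptographic assumptions (Degwekar et al., 2019). Each of these needs an assumption or a restricted model to exclude polynomial time.

**Tools.** We use the interactive proofs of Fortnow and Lund (1993) and a theorem of Fearnley and Jurdziński (2015) on counter automata. Exponentially large linear programs described by circuits are known to capture EXPTIME (Feigenbaum et al., 1995). Our main work is to express such a program with nothing but polynomially many labelled congruent balls in $\mathbb R^3$.

## 3 Algorithms for $\ell_p$-robust Training of Stump Ensembles

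Part (a) below writes the dynamic program of Wang et al. (2020) as a linear program, a standard device (Martin et al., 1990). Part (b) uses the alternating paths familiar from approximation by sums of univariate functions (Diliberto and Straus, 1951).

**Theorem 1.**

(a) *For rational $p\ge1$, $\mathrm{Train}_p$ can be solved in time $\mathrm{poly}(n,1/\gamma)$. Whenever the algorithm answers yes, it returns an ensemble that fits at radius $\epsilon$.*

(b) *For rational $p\ge1$ and $d=2$, $\mathrm{Train}_p$ is in coNP.*

(c) *For $p\in\{0,\infty\}$, whether some ensemble fits at radius $\epsilon$ is decidable in polynomial time.*

*Proof.* (a) Let $\nu=\gamma\epsilon/(2d)$ and $P=\lceil4d/\gamma\rceil$, and cut each axis into cells $[k\nu,(k+1)\nu)$. For an example $x$ and a cell $I$ of feature $j$ within distance $\epsilon$ of $x_j$, compute an integer *price* $c\ge0$ with

$$c\le P\,(\mathrm{dist}(x_j,I)/\epsilon)^p<c+2 .$$

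Call a product of such cells *admissible* for $x$ if its prices sum to at most $P$. Every product that meets the $\epsilon$-ball is admissible. The lower corner of an admissible product is within $\epsilon(1+2d/P)+d\nu\le(1+\gamma)\epsilon$ of $x$.

Introduce a variable $w(I)$ for each priced cell, and require $y\sum_jw(I_j)\ge1$ for all examples and admissible products. A solution defines an ensemble that fits at radius $\epsilon$. Conversely, an ensemble that fits at radius $(1+\gamma)\epsilon$ gives a solution, by evaluating it at lower corners and scaling.

For each example, these requirements are equivalent to the existence of numbers $D(j,a)$, $0\le a\le P$, with

$$D(0,a)=0,\qquad D(j,a)\le D(j-1,a-c)+yw(I),\qquad D(d,P)\ge1,$$

where $I$ ranges over the cells of feature $j$ with price $c\le a$. This linear program has size $\mathrm{poly}(n,1/\gamma)$.

(b) For each admissible product $I\times J$, draw an arc $I\to J$ if the example is positive and $J\to I$ if it is negative. Give $I$ the potential $w(I)$ and $J$ the potential $-w(J)$. The requirements say that the potential drops by at least one along every arc. They are therefore infeasible exactly when there is a directed cycle.

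Suppose a simple cycle contains two arcs $u\to v$ and $u'\to v'$ of the same example. The four prices sum to at most $2P$, so $u\to v'$ or $u'\to v$ is also an arc, and the cycle can be shortened. A shortest cycle thus has at most $|\mathbb S|$ arcs, and is a certificate checkable in time $\mathrm{poly}(n)$.

(c) Take as breakpoints the numbers $x_j\pm\epsilon$ if $p=\infty$, and the numbers $x_j$ if $p=0$. Round each coordinate down to a breakpoint, or up to the least one if none lies below. This maps every ball into itself, so only values at breakpoints matter. Apply the linear program of (a) to those values. For $p=\infty$, use price $0$ for the breakpoints within distance $\epsilon$. For $p=0$, use price $0$ at $x_j$, price $1$ elsewhere, and $P=\min(d,\lfloor\epsilon\rfloor)$. ∎

## 4 Lower Bounds for $\ell_p$-robust Training of Stump Ensembles

**Theorem 2.** *Fix a rational $p\in(1,\infty)$. Then $\mathrm{Train}_p$ with $d=3$ is EXPTIME-complete under polynomial-time reductions. Moreover, there is $\alpha>0$ such that:*

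(a) *no deterministic algorithm solves it in time $n^{O(1)}2^{\alpha\sqrt{\log(1/\gamma)}}$;*

(b) *under ETH, no deterministic algorithm solves it in time $n^{O(1)}\gamma^{-\alpha}$.*

**Theorem 3.** *$\mathrm{Train}_1$ with $d=3$ is PSPACE-hard.*

Both theorems extend to $d>3$ by adding constant features.

**Summary of the proofs.** Distant parts of an axis carry independent unknown functions, and training examples impose inequalities among them (Section 4.1). This already gives Theorem 3 (Section 4.2). For $p>1$, a very large ball acts as a half-space, while the curvature of a smaller one contributes a quadratic term (Section 4.3). Two quadratic terms let us bound the sum of an unknown function over an exponentially long arithmetic progression (Section 4.4). Four such sums express the dual of an EXPTIME-hard covering problem (Sections 4.5 and 4.6).

### 4.1 From constraints to training sets

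A *ball system* has finitely many unknown functions $g:\mathbb R\to\mathbb R$ and a vector $v$ of unknown scalars. Each function has an *axis* in $\{1,2,3\}$ and a *polarity* $\pi\in\{\pm1\}$. A constraint involves $k\le3$ functions on distinct axes and reads

$$\sum_{j=1}^k\sigma_jg_j(t_j)>\ell(v)\quad\text{whenever}\quad\sum_{j=1}^k|t_j-a_j|^p\le\beta .$$

Here $\sigma_j\in\{\pm1\}$, and the centre $a$, the *budget* $\beta\ge0$ and the affine form $\ell$ are rational. Let $\beta_*$ be the largest budget. We impose two conditions:

- In each constraint, $\sigma_j\pi_j$ has the same value $y$ for all $j$. We call $y$ the *label*.
- All constraints with $k=3$ have label $+1$, budget $\beta_*$, and the same form $\ell_*$.

**Lemma 1.** *Fix a rational $p\ge1$. From a ball system and a rational $\zeta\in(0,1)$, one can compute in polynomial time an instance $(\mathbb S,\epsilon,\gamma)$ with $d=3$ and $1/\gamma=O((1+\beta_*)/\zeta)$ such that:*

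(i) *if some ensemble fits $\mathbb S$ at radius $\epsilon$, the system has a solution;*

(ii) *if the system with all budgets increased by $\zeta$ has a continuous solution, the instance is a yes instance.*

*Proof.* **Normalization.** Replace each $g$ by $t\mapsto\pi g(\pi t)$ and reflect the centres accordingly. Every left side becomes $y\sum_jg_j(t_j)$. Next, add a scalar $v_0>0$, multiply all constant terms of the forms by $v_0$, and multiply all forms by a common denominator. Solutions of the old and new systems correspond by positive scaling. So we may assume that every $\ell$ is an integer linear form.

**Scalars.** Each scalar is assigned to axis 1 or 2. Call a strict inequality *elementary* if each side is a sum of at most two scalars, on different axes. An empty sum is $0$.

For an integer linear form $\ell$, the condition $w>\ell(v)$ can be expressed by polynomially many elementary inequalities in fresh scalars. We use binary expansion, as in De Loera and Onn (2006), with three operations:

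- $w>-v_i$ is expressed by $u+v_i>0$ and $w>u$;
- $w>\ell_1+\ell_2$ is expressed by $u>\ell_1$, $u'>\ell_2$ and $w>u+u'$;
- $w>2\ell$ is expressed by $u>\ell$, $u'>u$ and $w>u+u'$.

Reversing all inequalities expresses $w<\ell(v)$.

For each constraint with $k\le2$, choose two axes that include those of its functions. Put a fresh scalar $w$ on one of them, and replace the constraint by $yw>\ell(v)$ and $y(\sum_jg_j(t_j)-w)>0$. If there are ternary constraints, add a scalar $w_*>\ell_*(v)$.

Apart from the ternary constraints, every requirement is now a *comparison* $y(A-B)>0$ that uses only two axes. Each of $A$ and $B$ has at most one term per axis, and $B$ contains only scalars. Elementary inequalities have budget $0$.

**The training set.** By bisection, choose a rational $\epsilon$ with $\beta_*+\zeta/8\le\epsilon^p\le\beta_*+\zeta/4$. For each comparison, with budget $\beta$, choose a rational $b\in[0,\epsilon]$ with

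$$\beta\le\epsilon^p-b^p\le\beta+\zeta/2 .$$

Let $\gamma=\zeta/(C(1+\beta_*))$. For a large enough integer $C=C(p)$,

$$((1+\gamma)\epsilon)^p\le\epsilon^p+\zeta/4,\qquad \max(b-2\gamma\epsilon,0)^p\ge b^p-\zeta/4. \tag{1}$$

Reserve disjoint intervals, called *zones*, of half-length $4\epsilon+\max|a_j|$. Measure positions in a zone from its midpoint. Each function and each scalar gets a zone on its axis, and each axis gets a *null* zone. Each comparison gets a *private* zone on the axis it does not use.

A comparison produces two examples. The first has label $y$, represents $A$, and has position $b$ in the private zone. The second has label $-y$, represents $B$, and has position $-\epsilon$ in the private zone. A function term is represented by position $a_j$ in its zone, a scalar by the midpoint of its zone, and a missing term by the midpoint of the null zone.

A ternary constraint produces one positive example at its centre. If $w_*$ is present, add one negative example at the midpoints of the zone of $w_*$ and two null zones.

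**Proof of (i).** Write $F=F_0+\sum_jF_j(x_j)$, with $F_0$ constant and each $F_j$ vanishing at the midpoint of its null zone. Read off the functions from their zones and the scalars from their midpoints.

Move both examples of a comparison to the midpoint of its private zone. The first still has budget at least $\beta$ for its other coordinates. Subtracting the two values of $F$ gives $y(A-B)>0$ on the required ball. For a ternary constraint, $F_0+\sum_jg_j(t_j)>0>F_0+w_*$, so $\sum_jg_j(t_j)>w_*>\ell_*(v)$.

**Proof of (ii).** By compactness, every enlarged constraint holds with positive slack. The solution therefore extends to the fresh scalars, with $w_*$ below the minimum of every ternary left side. Choose $-F_0$ strictly between $w_*$ and these minima, or $F_0=0$ if there are none.

Let $F_j$ equal the given function on a function zone, the given constant on a scalar zone, and $0$ on a null zone. On a private zone, let it equal a constant $u$ at positions below $2\gamma\epsilon$, and $yH$ at all other positions. Choose $u$ so that

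$$y(F_0+u+A)>0>y(F_0+u+B)$$

throughout the enlarged ball, and then take $H$ large.

Consider perturbations of norm at most $(1+\gamma)\epsilon$. The second example of a comparison stays at private positions at most $\gamma\epsilon$, so it is classified correctly. The first is correct wherever it sees $yH$. If it moves below position $2\gamma\epsilon$, then by (1) it has budget at most $\beta+\zeta$ left, so it is again correct. The remaining examples are correct by (1) and the choice of $F_0$.

All these inequalities have positive slack. We can therefore replace the continuous functions by uniformly close step functions. ∎

### 4.2 The $\ell_1$ norm

*Proof of Theorem 3.* A bounded one-counter automaton has configurations $(u,t)$, where $u$ is a state and $t\in\{0,\dots,B\}$. A transition leads from $(u,t)$ to $(u',t+c)$ when $t$ lies in a guard interval $[l,r]$. With integers in binary, deciding whether $(u_0,0)$ reaches $(u_1,t_1)$ is PSPACE-complete (Fearnley and Jurdziński, 2015).

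Shrink the guards so that $t+c\in[0,B]$, and discard transitions whose guard becomes empty. Subdivide every transition with a new state. Give each state a function $g_u$, with axis 1 and polarity $+1$ for old states, and axis 2 and polarity $-1$ for new ones. Let $R$ be the number of configurations, $\delta=1/(R+2)$ and $\zeta=\delta/9$. For each transition, impose

$$g_u(t)-g_{u'}(t')>-3c-\delta\quad\text{whenever}\quad|t-r|+|t'-c-l|\le r-l .$$

With budget zero, impose $-g_{u_0}(0)>-\delta$ and $g_{u_1}(t_1)>3t_1+1-\delta$. Write $h_u(t)=g_u(t)-3t$.

Suppose the target is reachable. In any solution, $h$ starts below $\delta$ and grows by less than $\delta$ per transition. Along a shortest run it ends below $R\delta<1-\delta$. So there is no solution.

Suppose the target is unreachable. Let $h$ be $0$ on reachable configurations and $1$ on the others. Interpolate linearly, and extend by constants outside $[0,B]$. Each $h_u$ is 1-Lipschitz, and $h_{u'}(t+c)\le h_u(t)$ for all real $t\in[l,r]$.

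Take $(t,t')$ in the enlarged ball and put $x=t-t'+c$. Then $x\ge-\zeta$, $t\ge l-\zeta$ and $t'-c\le r+\zeta$. The point of $[l,r]$ nearest to $t$ is thus within $|x|+\zeta$ of $t$ and within $2|x|+\zeta$ of $t'-c$. Hence

$$g_u(t)-g_{u'}(t')\ge-3c+3x-3|x|-2\zeta\ge-3c-8\zeta>-3c-\delta .$$

The two enlarged unary constraints hold because $4\zeta<\delta$. Lemma 1 now reduces non-reachability, which is also PSPACE-complete, to $\mathrm{Train}_1$. ∎

### 4.3 Sum rules and square rules

From now on $p\in(1,\infty)$ is a fixed rational. A *rule system* has unknown functions $h:\mathbb R\to\mathbb R$, unknown scalars $v$, and two kinds of rules with rational data.

- A **sum rule** has $k\le3$ terms and signs $\sigma_j\in\{\pm1\}$. It says that $\sum_j\sigma_jh_j(t_j)\ge\ell(v)$ whenever $\sum_j\sigma_jt_j=c$, where $\ell$ is affine. If $k=3$, we require $c=0$ and $\ell=0$.
- A **square rule** says that $h_1(t)-h_2(t)\ge-\rho t^2$ for all $t$, where $\rho>0$. Its signs are $\sigma=(+1,-1)$.

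A solution is *$K$-regular* if all its functions are $K$-Lipschitz and bounded by $K$ in absolute value. A *$K$-approximate solution* is an assignment of arbitrary functions and scalars that satisfies each rule, up to additive error $1/K$, for arguments in $[-K,K]$.

**Lemma 2.** *Given a rule system and an integer $K\ge2$ bounding all $|c|$, $\rho$ and $1/\rho$, one can compute in polynomial time an instance of $\mathrm{Train}_p$ with $d=3$ and $1/\gamma\le K^{O(1)}$. It is a yes instance if the system has a $K$-regular solution, and a no instance if the system has no $K$-approximate solution.*

*Proof.* Implied constants depend only on $p$. Let $W=CK^6$ for a large integer $C=C(p)$, and put $\delta=W^{-2}$ and $\zeta=W^{-4}$.

**Preparation.** For each square rule, add the sum rule

$$h_2(t)-h_2(t+\delta)\ge-K\delta. \tag{2}$$

Give all existing functions axis 1 and polarity $+1$.

For the $j$-th term $\sigma h$ of each rule, introduce fresh copies $h^1,\dots,h^m$ of $h^0=h$, with $m=2$ if $\sigma=+1$ and $m=3$ otherwise. Use $h^m$ in the rule, and add the *relay* sum rules $\sigma h^{i-1}(t)-\sigma h^i(t)\ge0$. Give $h^i$ polarity $(-1)^i$. Choose axes so that consecutive copies differ and $h^m$ has axis $j$.

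Every rule now has distinct axes and a label, and all rules other than relays have label $+1$. A $K$-regular solution satisfies (2), and extends by making all copies equal.

**The ball system.** Let $\psi(u)=(|1-u|^p-1+pu)/p$. This function is strictly convex and equals $(p-1)u^2/2+O(|u|^3)$ near $0$. Consequently $\psi(u)\ge c_p\min(u^2,1)$ for some $c_p>0$. Define

$$\Omega(r,c)=\Big\{t:\ \sum_j\sigma_jt_j\ge c+\sum_jr\,\psi(\sigma_jt_j/r)\Big\}.$$

Expanding $\psi$ shows that this is the ball $\sum_j|t_j-\sigma_jr|^p\le kr^p-pr^{p-1}c$.

For each $h$ introduce an unknown $g$, to be thought of as $g(t)=Wt+h(t)$. Replace each sum rule by

$$\sum_j\sigma_jg_j(t_j)>Wc+\ell(v)-\delta\quad\text{on }\Omega(W^5,c-\zeta), \tag{3}$$

and each square rule by

$$g_1(t_1)-g_2(t_2)>-\frac1{2K}\quad\text{on }\Omega(r,0),\qquad r=\frac{(p-1)W}{\rho}. \tag{4}$$

The ternary constraints share their right side and have the largest budget. Round every budget up to a rational by at most $\zeta$, treating the ternary ones alike, and apply Lemma 1. This gives $1/\gamma\le K^{O(1)}$.

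All radius parameters are at least $1$. So rounding a budget and then increasing it by $\zeta$ turns $\Omega(r,c)$ into a subset of $\Omega(r,c-2\zeta)$.

For the radius in (4), Taylor expansion gives

$$r\psi(t_1/r)+r\psi(-t_2/r)=\frac{\rho t_1^2}{W}+O\!\left(\frac{K^5}{W^2}\right) \tag{5}$$

whenever $t_1=O(K)$ and $|t_1-t_2|\le2K^3/W$.

**A regular solution gives a yes instance.** Put $g=Wt+h$. We check the enlarged constraints.

In (3), the number $x=\sum_j\sigma_jt_j-c$ is at least $-3\zeta$. Moving $t_1$ by $|x|$ reaches the plane on which the rule holds. So the left side is at least

$$Wc+\ell(v)+Wx-K|x|\ \ge\ Wc+\ell(v)-3\zeta(W+K)\ >\ Wc+\ell(v)-\delta .$$

In (4), let $x=t_1-t_2\ge-2\zeta$. The left side is $Wx+h_1(t_1)-h_2(t_2)$, which is nonnegative if $x\ge2K/W$. Otherwise $|x|\le2K/W$ and $r\psi(t_1/r)\le3K/W$. The lower bound on $\psi$ then gives $t_1^2=O(Kr/W)=O(K^2)$. By (5), $Wx\ge\rho t_1^2-O(K^5/W)$. Also $h_1(t_1)-h_2(t_2)\ge-\rho t_1^2-K|x|$. The left side is therefore at least $-O(K^5/W)>-1/(2K)$.

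Lemma 1(ii) now applies.

**A fit at radius $\epsilon$ gives an approximate solution.** Take a solution from Lemma 1(i) and put $h=g-Wt$. Points of the plane $\sum_j\sigma_jt_j=c$ with coordinates in $[-2K,2K]$ lie in the ball of (3), because their $\psi$ terms total $O(K^2/W^5)\le\zeta$. After adding at most nine relays, each original sum rule and each rule (2) holds on this range with error at most $10\delta\le1/K$.

Now consider a square rule and $|t|\le K$. By (5), there is a nonnegative integer multiple $\Delta$ of $\delta$ with

$$(t,t-\Delta)\in\Omega(r,0),\qquad \Delta=\rho t^2/W+O(K^5/W^2).$$

From (4) and the relays,

$$h_1(t)-h_2(t-\Delta)\ge-W\Delta-\frac1{2K}-5\delta .$$

Using (2) exactly $\Delta/\delta$ times gives $h_2(t-\Delta)-h_2(t)\ge-(K+10)\Delta$. Adding the two inequalities,

$$h_1(t)-h_2(t)\ge-\rho t^2-\frac1{2K}-O(K^5/W)\ge-\rho t^2-\frac1K.\qquad∎$$

### 4.4 Summing a function over a long progression

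Let $M$ and $N$ be positive integers, given in binary. We now bound $\sum_{i=1}^Nq(Mi)$ for an unknown function $q$, using only six rules.

The rules describe a savings problem. A balance receives a fixed income in each step and makes a payment. Both the balance and the payment incur quadratic costs. As in the classical Euler equation for such problems, the optimal payments change at a rate set by the marginal cost of the balance. We tune that rate so that they are almost exactly $M,2M,\dots,NM$.

For $\varphi:[N]\to[-1,1]$, define

$$q_\varphi(z)=\min\Big(3,\ \min_{i\in[N]}\big(\varphi(i)+256(z-Mi)^2\big)\Big).$$

This function is 64-Lipschitz with values in $[-1,3]$. Moreover,

$$q_\varphi(z)<3\ \Longrightarrow\ \text{some } i \text{ has } |z-Mi|<\tfrac18\text{ and }q_\varphi(z)\ge\varphi(i). \tag{6}$$

**Lemma 3.** *Given $M$, $N$ and an affine form $\ell$, one can compute in polynomial time six rules on $q$ and four fresh functions, and an integer $K_0\le(2MN)^{O(1)}$ bounding their $|c|$, $\rho$ and $1/\rho$, such that for all $K\ge K_0$:*

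(i) *every $K$-approximate solution has $\ell(v)+\sum_iq(Mi)\le(4N+2)/K$;*

(ii) *if $\ell(v)+\sum_i\varphi(i)\le-1/16$, then $v$ and $q=q_\varphi$ extend to a $K$-regular solution.*

*Proof.* Put $\Lambda=10^4MN^3$, $\rho=257M/\Lambda^3$ and $K_0=\Lambda^5$. Define

$$t_0^*=-\Lambda^3,\qquad t_i^*=t_{i-1}^*+\Lambda^2-Mi,\qquad E=\sum_{i=1}^N\big(\rho(t_{i-1}^*)^2+257(Mi)^2+3\big).$$

The rules, with fresh functions $h,f,\tilde f,\tilde q$, are

$$\begin{aligned}
h(t_0^*)&\le0, & h(t_N^*)&\ge E+\ell(v),\\
f(t)&\le h(t)+\rho t^2, & q(z)&\le\tilde q(z)+257z^2,\\
\tilde f(t-z)+\tilde q(z)&\le f(t), & h(t+\Lambda^2)&\le\tilde f(t)+3 .
\end{aligned}$$

The middle two are square rules and the others are sum rules.

(i) The last four rules add up to

$$h(t+\Lambda^2-z)+q(z)\le h(t)+\rho t^2+257z^2+3+4/K .$$

Sum this over $(t,z)=(t_{i-1}^*,Mi)$ and use the first two rules.

(ii) Let $B=E+N$. Since $0\le t_i^*+\Lambda^3\le N\Lambda^2$, we have $B\le514MN\Lambda^3$. A *step* from $t$ to $t'=t+\Lambda^2-z$ has *payment* $z$ and cost

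$$\mathrm{cost}(t,t')=\min(\rho t^2,B)+\min(257z^2,B)+3-q_\varphi(z)\ \ge\ 0 .$$

We claim that every sequence of steps from $t_0^*$ to $t_N^*$ costs at least

$$E-\sum_i\varphi(i)-\tfrac1{16}. \tag{7}$$

This number is below $B$, so we may assume that no truncation at $B$ occurs. Let the payments be $z_1,\dots,z_k$.

Suppose $k\ne N$. Then $\sum_iz_i=(k-N)\Lambda^2+MN(N+1)/2$ has absolute value at least $|k-N|\Lambda^2/2$. By Cauchy–Schwarz, the cost is at least

$$\frac{257(k-N)^2\Lambda^4}{4k}\ge\frac{257\Lambda^4}{8N}\ge B .$$

Suppose $k=N$. Put $e_i=z_i-Mi$, so that $\sum_ie_i=0$ and the positions are $t_i=t_i^*-(e_1+\dots+e_i)$. We use three facts:

$$t_i^2\ge(t_i^*)^2+2t_i^*(t_i-t_i^*),\qquad |\rho t_i^*+257M|\le\frac{257MN}{\Lambda},\qquad \sum_{i=0}^{N-1}(t_i-t_i^*)=\sum_{i=1}^Nie_i .$$

With $\mu=257MN^2/\Lambda$, they give

$$\sum_{i=0}^{N-1}\rho t_i^2\ge\sum_{i=0}^{N-1}\rho(t_i^*)^2-514M\sum_iie_i-2\mu\sum_i|e_i| .$$

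Since $q_\varphi(z_i)\le\varphi(i)+256e_i^2$, we also have

$$257z_i^2-q_\varphi(z_i)\ge257(Mi)^2+514Mie_i+e_i^2-\varphi(i).$$

On adding, the terms $514Mie_i$ cancel. The cost is at least

$$E-\sum_i\varphi(i)+\sum_i(e_i^2-2\mu|e_i|)\ \ge\ E-\sum_i\varphi(i)-N\mu^2 .$$

As $N\mu^2<1/16$, the claim follows.

The step cost is $L$-Lipschitz in each of $t$ and $t'$, for $L=100B$. Let $U(t)$ be the infimum cost of a nonempty sequence of steps from $t_0^*$ to $t$, and put

$$h(t)=\min\big(U(t),\,L|t-t_0^*|\big).$$

Then $h$ is $L$-Lipschitz, takes values in $[0,2B+4]$, and vanishes at $t_0^*$. By (7) and $t_N^*-t_0^*\ge1$, we have $h(t_N^*)\ge E+\ell(v)$. Furthermore,

$$U(t')\le U(t)+\mathrm{cost}(t,t'),\qquad U(t')\le\mathrm{cost}(t_0^*,t')\le L|t-t_0^*|+\mathrm{cost}(t,t').$$

Hence $h(t')\le h(t)+\mathrm{cost}(t,t')$. The last four rules therefore hold with

$$f(t)=h(t)+\min(\rho t^2,B),\quad \tilde q(z)=q_\varphi(z)-\min(257z^2,B),\quad \tilde f(t)=h(t+\Lambda^2)-3 .$$

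All bounds and Lipschitz constants are at most $K_0$. ∎

### 4.5 A covering problem with a gap

Lemma 2 allows small errors, so we need a hard problem in which errors do not compound. Interactive proofs provide one.

A *verifier* for a language $\mathcal L$ is a Turing machine with a read-only input $\omega$ and $s$ work cells. Here $s$ is computable from $\omega$ in polynomial time, and $\log|\omega|\le s\le|\omega|^{O(1)}$. Each non-halting configuration $c$ has two successors $c^0,c^1$. In a *choice* configuration a prover selects one, and in a *coin* configuration a public fair coin does. The machine halts on every run, and no move enters its initial configuration $c_0$. If $\omega\in\mathcal L$, some prover makes it accept with probability $1$. Otherwise it accepts with probability at most $1/2$ for every prover.

**Lemma 4 (after Fortnow and Lund, 1993).** *Let $\tau(m)\ge m$ be a polynomial. Every language decidable in time $2^{O(\tau(|\omega|))}$ has a verifier with $s=O(\tau(|\omega|)^2)$.*

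Appendix A gives a proof of this form of their result. The next lemma rewrites the usual flow linear program of the prover as a covering problem.

For an integer $N$, a *token* is a pair $(j,i)\in[4]\times[N]$. It has *colour* $j$ and *value* $M_ji$, where $M_j=(N+1)^{j-1}$. Let $G$ be an acyclic digraph with nonnegative integer arc weights, a sink, and a source from which every node is reachable. A set of tokens is *allowed* if it has at most one token of each colour and its total value is the weight of a source–sink path.

**Lemma 5.** *For a fixed verifier and an input $\omega$, one can compute in polynomial time $N=2^{O(s)}$ and such a graph $G$, with weights at most $(N+1)^4$ and with the empty set not allowed, such that:*

(i) *if $\omega\in\mathcal L$, there are weights $\lambda_A\ge0$ on the allowed sets that cover every token with total weight exactly $1$;*

(ii) *if $\omega\notin\mathcal L$, there is a function $\varphi$ from tokens to $[-1,1]$ whose sum is nonnegative on each allowed set and at most $-1/2$ over all tokens.*

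*Proof.* Encode a configuration as a nonzero word of fixed length $O(s)$ over a fixed set of digits. The word gives the input head position, followed by the work tape with the state marked at the head. Identify all nonzero words of this length with $[N]$. Name the four tokens of a word $c$ as $\mathrm{out}_c$, $\mathrm{in}_c$, $\mathrm{coin}^0_c$ and $\mathrm{coin}^1_c$. The allowed sets will be:

1. $\{\mathrm{in}_{c_0}\}$, and $\{\mathrm{out}_c,\mathrm{in}_c\}$ for every $c\ne c_0$;
2. $\{\mathrm{coin}^0_c,\mathrm{coin}^1_c\}$ for every $c$;
3. $\{\mathrm{out}_c,\mathrm{in}_{c^b}\}$ for choice configurations $c$ and $b\in\{0,1\}$;
4. $\{\mathrm{out}_c,\mathrm{in}_{c^b},\mathrm{coin}^b_c\}$ for coin configurations $c$ and $b\in\{0,1\}$;
5. $\{\mathrm{out}_c\}$ for accepting configurations $c$.

Write a set as four words, using the zero word for an absent colour. A nondeterministic automaton with polynomially many states recognizes this list by reading the words in parallel. It guesses the type of set, remembers the input head positions, and checks a move locally.

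Unroll the automaton into $G$, merging the accepting nodes of the last layer into a sink. Weight an arc by the contribution of its four digits to $\sum_jM_ji_j$. Since expansions in base $N+1$ are unique, exactly the listed sets are allowed.

(i) Fix a prover that always wins, and let $P(c)$ be the probability of visiting $c$. No run visits a configuration twice. Assign weights as follows:

- $\{\mathrm{in}_{c_0}\}$ gets weight $1$, and the other sets of type 1 get $1-P(c)$.
- A set of type 2 gets $1-P(c)/2$ if $c$ is a coin configuration, and $1$ otherwise.
- A set of type 3 or 4 gets the probability of its move.
- A set of type 5 gets $P(c)$.

Conservation of probability shows that every token is covered with weight $1$.

(ii) For reachable $c$, let $V(c)$ be the maximum acceptance probability from $c$, minus one. For other words let $V(c)=0$. Put

$$\varphi(\mathrm{out}_c)=V(c),\qquad \varphi(\mathrm{in}_{c_0})=0,\qquad \varphi(\mathrm{in}_c)=-V(c)\quad(c\ne c_0).$$

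For coin configurations put $\varphi(\mathrm{coin}^0_c)=-\varphi(\mathrm{coin}^1_c)=(V(c^0)-V(c^1))/2$, and let $\varphi$ vanish on the other coin tokens.

Sets of types 1, 2 and 5 have sum zero. Type 3 has sum $V(c)-V(c^b)\ge0$. Type 4 has sum $V(c)-(V(c^0)+V(c^1))/2\ge0$. The sum over all tokens is $V(c_0)\le-1/2$. ∎

### 4.6 The $\ell_p$ norm for $1<p<\infty$

*Proof of Theorem 2.* Membership in EXPTIME follows from Theorem 1(a). For hardness, take a verifier for $\mathcal L$ and an input $\omega$, and apply Lemma 5.

**The rule system.** Introduce functions $q_1,\dots,q_4$ and scalars $v_1,v_2,v_3$. Put $\ell_j=v_j$ for $j\le3$ and $\ell_4=\frac14-v_1-v_2-v_3$. For each $j$, include the rules of Lemma 3 for $q_j$, with parameters $M_j,N,\ell_j$.

Introduce also functions $H_0,\dots,H_4$ and a function $H_u$ for each node $u$ of $G$, with $H_{\rm source}=H_4$. For $j\in[4]$ and each arc $u\to u'$ of weight $w$, impose the sum rules

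$$\begin{gathered}
H_0(0)\le0,\qquad H_j(t)\le H_{j-1}(t),\qquad H_j(t+z)\le H_{j-1}(t)+q_j(z),\\
H_{u'}(t-w)\le H_u(t),\qquad H_{\rm sink}(0)\ge0 .
\end{gathered}\tag{8}$$

Let $|G|$ be the number of arcs. Take $K=(2N)^C(|G|+1)=2^{O(s)}$ for a large constant $C$.

**If $\omega\in\mathcal L$, there is no $K$-approximate solution.** Suppose there is one, and let $A$ be an allowed set. Start at argument $0$, add the values of the tokens of $A$, and subtract the weights along its path. Summing the corresponding rules in (8) gives

$$\sum_{(j,i)\in A}q_j(M_ji)\ge-\frac{|G|+6}{K}.$$

Multiply by $\lambda_A$ and sum over $A$, noting that $\sum_A\lambda_A\le4N$. Together with Lemma 3(i) and $\sum_j\ell_j=1/4$, this yields

$$-\frac{4N(|G|+6)}K\ \le\ \sum_{j,i}q_j(M_ji)\ \le\ -\frac14+\frac{4(4N+2)}K .$$

This contradicts the choice of $K$.

**If $\omega\notin\mathcal L$, there is a $K$-regular solution.** Take $\varphi$ from Lemma 5(ii). Put $\varphi_j=\varphi(j,\cdot)$ and $q_j=q_{\varphi_j}$, with $M=M_j$. Because

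$$\sum_j\Big(-\frac1{16}-\sum_i\varphi_j(i)\Big)\ge\frac14,$$

we can choose $v$ so that Lemma 3(ii) applies for all four colours.

Put $H_0(t)=\min(4,16|t|)$. Define the remaining functions $H$, in order, as the pointwise infima of their upper bounds in (8). They are 16-Lipschitz with values in $[-4,4]$.

It remains to check $H_{\rm sink}(0)\ge0$. This number is the infimum of the sums

$$H_0(t)+\sum_{j\in J}q_j(z_j),$$

where $J\subseteq[4]$ and $t+\sum_{j\in J}z_j$ is the weight $w$ of a source–sink path. Each $q_j$ is at least $-1$. So such a sum is nonnegative if $|t|\ge1/4$, or if some $q_j(z_j)=3$.

Otherwise, (6) gives indices $i_j$ with $|z_j-M_ji_j|<1/8$ and $q_j(z_j)\ge\varphi_j(i_j)$. The integers $w$ and $\sum_{j\in J}M_ji_j$ then differ by less than $3/4$, so they are equal. The tokens $(j,i_j)$ form an allowed set, and the sum is again nonnegative.

**Consequences.** Lemma 2 now gives a polynomial-time reduction from the complement of $\mathcal L$ to $\mathrm{Train}_p$, with

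$$d=3,\qquad \log(1/\gamma)=O(s). \tag{9}$$

EXPTIME is closed under complement, so Lemma 4 gives EXPTIME-hardness.

For (a), the time hierarchy theorem provides a language decidable in time $2^{O(m)}$, but not in time $O(2^m)$, on inputs of length $m$. By Lemma 4 and (9), it reduces with $\log(1/\gamma)=O(m^2)$. An algorithm as in (a) would decide it in time $m^{O(1)}2^{O(\alpha m)}$. This is impossible for small $\alpha$.

For (b), ETH asserts that for some $c>0$, 3-SAT on $k$ variables cannot be solved in time $O(2^{ck})$ (Impagliazzo and Paturi, 2001). After repeated clauses are removed, the formula has length $k^{O(1)}$. Trying all assignments is then a verifier with $s=O(k)$. By (9), an algorithm as in (b) would solve 3-SAT in time $k^{O(1)}2^{O(\alpha k)}$. For small $\alpha$ this contradicts ETH. ∎

## 5 Conclusion

For rational $p\in(1,\infty)$, optimal $\ell_p$-robust training of stump ensembles is EXPTIME-complete with three features, and three is the least such number unless coNP = EXPTIME. Training up to a chosen precision is possible in time polynomial in $1/\gamma$, and this dependence cannot be reduced to a polynomial in $\log(1/\gamma)$.

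The lower bounds concern worst-case, high-precision data and ensembles of unrestricted size. They do not address a small prescribed number of stumps. We leave open the exact class for $p=1$, the range $0<p<1$, and whether Theorem 2(b) holds without ETH.

## References

- Andriushchenko, M. and Hein, M. Provably robust boosted decision stumps and trees against adversarial attacks. *NeurIPS*, 2019.
- Awasthi, P., Dutta, A., and Vijayaraghavan, A. On robustness to adversarial examples and polynomial optimization. *NeurIPS*, 2019.
- Bubeck, S., Price, E., and Razenshteyn, I. Adversarial examples from computational constraints. arXiv:1805.10204, 2018.
- Calzavara, S., Cazzaro, L., Lucchese, C., and Pibiri, G. E. Verifiable boosted tree ensembles. arXiv:2402.14988, 2024.
- Chen, H., Zhang, H., Si, S., Li, Y., Boning, D., and Hsieh, C.-J. Robustness verification of tree-based models. *NeurIPS*, 2019.
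- De Loera, J. A. and Onn, S. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 2006.
- Degwekar, A., Nakkiran, P., and Vaikuntanathan, V. Computational limitations in robust classification and win-win results. *COLT*, 2019.
- Diliberto, S. P. and Straus, E. G. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics*, 1951.
- Fearnley, J. and Jurdziński, M. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 2015. arXiv:1302.3109.
- Feigenbaum, J., Koller, D., and Shor, P. A game-theoretic classification of interactive complexity classes. *Structure in Complexity Theory*, 1995.
- Fortnow, L. and Lund, C. Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*, 113(1):55–73, 1993.
- Goldwasser, S., Kalai, Y. T., and Rothblum, G. N. Delegating computation: interactive proofs for muggles. *Journal of the ACM*, 2015.
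- Horváth, M. Z., Müller, M. N., Fischer, M., and Vechev, M. (De-)randomized smoothing for decision stump ensembles. arXiv:2205.13909, 2022.
- Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 2001.
- Kantchelian, A., Tygar, J. D., and Joseph, A. D. Evasion and hardening of tree ensemble classifiers. *ICML*, 2016.
- Lund, C., Fortnow, L., Karloff, H., and Nisan, N. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.
- Marro, S. and Lombardi, M. Computational asymmetries in robust classification. *ICML*, 2023. arXiv:2306.14326.
- Martin, R. K., Rardin, R. L., and Campbell, B. A. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 1990.
- Wang, Y., Zhang, H., Chen, H., Boning, D., and Hsieh, C.-J. On $\ell_p$-norm robustness of ensemble decision stumps and trees. *ICML*, 2020. arXiv:2008.08755.

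## Appendix A. Proof of Lemma 4

The argument is the sum-check protocol of Lund et al. (1992), applied one time step at a time as in Fortnow and Lund (1993) and Goldwasser et al. (2015).

**Arithmetization.** Enlarge $\tau=\tau(|\omega|)$ by a constant factor. We may then assume that a one-tape machine decides the language on a cyclic tape of $2^\tau$ cells, and that cell $0$ holds a designated symbol after $2^\tau$ steps exactly when the machine accepts.

Identify cell contents, including head and state marks, with elements of a field $\mathbb F$ of size $2^{C\tau}$, for a large constant $C$. The update of a cell from itself and its two neighbours is a polynomial $\Phi$ of constant degree. Index cells by $\{0,1\}^\tau$, and let $A_t:\mathbb F^\tau\to\mathbb F$ be the multilinear extension of the tape at time $t$. Put

$$\mathrm{eq}(r,x)=\prod_i\big(r_ix_i+(1-r_i)(1-x_i)\big),$$

$$J_r(a,b,c)=\sum_{x\in\{0,1\}^\tau}\mathrm{eq}(r,x)\,\mathrm{eq}(a,x-1)\,\mathrm{eq}(b,x)\,\mathrm{eq}(c,x+1),$$

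where $x\pm1$ are the neighbours of cell $x$. Then

$$A_{t+1}(r)=\sum_{a,b,c\in\{0,1\}^\tau}J_r(a,b,c)\,\Phi\big(A_t(a),A_t(b),A_t(c)\big).$$

The summand has constant degree in each of its $3\tau$ variables.

**The protocol.** The verifier holds one claimed value of some $A_{t+1}(r)$. It starts with the claim that $A_{2^\tau}(0)$ is the accepting symbol, and lowers the time index as follows.

1. For each of the $3\tau$ variables in turn, the prover sends the partial sum as a constant-degree polynomial in that variable. The verifier checks that its values at $0$ and $1$ add up to the current claim. It then fixes the variable to a random field element and takes the polynomial's value there as the new claim.
2. At the resulting point $(a,b,c)$, the prover states $A_t(a)$, $A_t(b)$ and $A_t(c)$. The verifier checks the claim against $J_r$ and $\Phi$.
3. The prover sends the restriction of $A_t$ to a curve of degree at most two through $a,b,c$. This is a polynomial of degree at most $2\tau$. The verifier checks the three stated values and keeps the value at a random point of the curve as its new claim.

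At time $0$ the verifier evaluates $A_0$ directly from $\omega$.

**Analysis.** A truthful prover always wins when $\omega\in\mathcal L$. Distinct univariate polynomials agree at no more points than their degree. So in one time step, a false claim turns into a true one without rejection with probability $O(\tau)/|\mathbb F|$. Over $2^\tau$ steps this totals at most $1/2$.

The verifier stores $O(\tau)$ field elements and counters. It finds a representation of $\mathbb F$ by exhaustive search, and evaluates $J_r$ and $A_0$ by direct summation. It therefore uses $O(\tau^2)$ space and halts on every run. ∎
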